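# A Pair-Counting Proof of the Difference-based Estimates for Generalization-Aware Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization-aware subgroup discovery scores a pattern by how far its mean target value exceeds those of its generalizations, weighted by its size to a power $a\in[0,1]$. For conjunctive patterns, Lemmerich, Becker and Puppe showed that the score of every specialization can be bounded using the instances that separate two generalizations. They proved this by two separate calculations, one for binary and one for numeric targets. In this paper we give a shorter, self-contained proof. It writes a difference of means as a sum over pairs of instances and counts the pairs that contribute positively. Both theorems follow at full strength from the same count.

## 1 Introduction

Subgroup discovery searches a dataset for descriptions of subsets in which a target concept behaves unusually. As an example, consider a dataset of customers with the target `cancels contract`. The pattern `new customer` ∧ `monthly billing` may have a high cancellation rate. It is nevertheless of little interest if `monthly billing` alone has the same rate. Generalization-aware measures therefore reward only the improvement of a pattern over its best generalization.

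Exhaustive search with such measures relies on optimistic estimates, which bound the quality of all specializations of a pattern. The main result of Lemmerich, Becker and Puppe [5] is a family of estimates that are small whenever some selectors of the pattern exclude only a few instances. It consists of a theorem for binary targets [5, Theorem 2] and one for numeric targets [5, Theorem 3]. Each is proved by its own chain of transformations of a difference of two fractions.

In this paper we replace both chains by one count. We compare each instance of a pattern with each instance of a generalization. Comparisons inside the pattern cancel, and the remaining favorable comparisons fit into a rectangle. The two theorems differ only in how the sides of this rectangle are bounded.

Section 2 fixes the notation, and Section 3 discusses related work. Section 4 contains the complete proof. Section 5 compares it with the original and examines when the bound is attained. Section 6 concludes.

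## 2 Background

A *dataset* is a finite set of instances, each with a real *target value* $t(x)$. A *selector* is a boolean function on the instances. A *pattern* $P$ is a finite set of selectors, read as a conjunction. We write $sg(P)$ for the set of instances that satisfy all selectors of $P$, $i_P$ for its size, and $\mu_P$ for its mean target value. If $G\subsetneq S$, then $G$ is a *generalization* of $S$ and $S$ is a *specialization* of $G$. In this case $sg(S)\subseteq sg(G)$.

For a fixed $a\in[0,1]$, the *generalization-aware quality* of a nonempty pattern $S$ is

$$r^a(S)=i_S^{\,a}\cdot\Big(\mu_S-\max_{H\subsetneq S}\mu_H\Big).$$

A pattern that covers no instance has no mean, and we give it quality $0$. An *optimistic estimate* for $P$ is an upper bound on $r^a(S)$ for all specializations $S$ of $P$. Our bounds also hold for $S=P$.

The target is *binary* if it takes only the values $1$ (positive) and $0$ (negative). Then $p_P$ and $n_P$ denote the numbers of positives and negatives in $sg(P)$, and $\mu_P$ is the share of positives. Thus $r^a$ includes both measures $r^a_{bin}$ and $r^a_{num}$ of [5].

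The estimates are built from the following quantity. For integers $p\ge0$ and $n\ge1$ let

$$B_a(p,n)=\frac{\hat p^{\,a}\,n}{\hat p+n},\qquad\text{where}\quad \hat p=\begin{cases}p,&\text{if } a=1,\\ 1,&\text{if } a=0,\\ \min\big(\frac{an}{1-a},\,p\big),&\text{otherwise,}\end{cases}$$

and let $B_a(p,0)=0$. Note that $B_a$ is never negative.

## 3 Related Work

Pruning with optimistic estimates is a standard technique in subgroup discovery [8], and its effect depends on how tight the estimates are [3]. For the measure $r^{0.5}$ with a binary target, Batal and Hauskrecht [1] used a bound based on the covered positives.

Bounds based on excluded instances appeared earlier in association rule mining. Webb and Zhang [7] prune when an added condition excludes no instance. As we recall it, Bayardo, Agrawal and Gunopulos [2] already bound the improvement in confidence of a rule by means of the negatives that one of its items excludes. This corresponds to the binary case with $a=0$.

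The closest work is [5]. The two theorems are due to its authors. We also keep two ingredients of their proof: the choice of the generalization against which a specialization is compared, and the final maximization of $u^a/(u+n)$. Both are proved again below. We know of no simpler proof than theirs, although we have not examined the full text of Lemmerich's later dissertation [4].

Writing a difference of means as an average of pairwise differences is a classical device, and counting favorable pairs between two samples is familiar from Mann and Whitney [6]. Our contribution is to use this count for the present estimates. The proof depends on none of the cited results.

## 4 Estimates by Counting Pairs

In this section, we first present the counting argument and then read off the estimates for binary and numeric targets. Throughout, we fix $a\in[0,1]$ and patterns $P''\subsetneq P'\subseteq P$, and we write

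$$\Delta=sg(P'')\setminus sg(P').$$

### 4.1 The Counting Argument

We call $(x,y)\in sg(P)\times\Delta$ a *gain pair* if $t(x)>t(y)$. The following lemma bounds the quality of all specializations in terms of these pairs.

**Lemma 1.** *Suppose that at most $p$ instances of $sg(P)$ and at most $n$ instances of $\Delta$ occur in gain pairs. Let $w\ge0$ satisfy $t(x)-t(y)\le w$ for every gain pair. Then $r^a(S)\le w\cdot B_a(p,n)$ for every $S\supseteq P$.*

*Proof.* We may assume $r^a(S)>0$. Remove the selectors of $P'\setminus P''$ from $S$ to obtain a generalization $G$. Since $P''\subseteq G$ and $S=G\cup P'$, the set $Y=sg(G)\setminus sg(S)$ lies in $\Delta$.

Sum $t(x)-t(y)$ over all $x\in sg(S)$ and $y\in sg(G)$. The terms with $y\in sg(S)$ cancel by symmetry, so

$$i_S\,i_G\,(\mu_S-\mu_G)=\sum_{x\in sg(S)}\ \sum_{y\in Y}\big(t(x)-t(y)\big).\tag{1}$$

This sum is positive, because $r^a(S)>0$, and its positive terms come from gain pairs. Say they involve $u$ instances of $sg(S)$ and $v$ instances of $Y$. Then $1\le u\le p$ and $1\le v\le n$, and the sum is at most $wuv$. As $i_S\ge u$ and $i_G\ge u+v$, we obtain

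$$r^a(S)\;\le\; i_S^{\,a}(\mu_S-\mu_G)\;\le\;\frac{w\,u\,v}{i_S^{\,1-a}\,i_G}\;\le\; w\,\frac{u^a\,v}{u+v}\;\le\; w\,\frac{u^a\,n}{u+n}.\tag{2}$$

The logarithmic derivative of $u^a/(u+n)$ is $\frac au-\frac1{u+n}$, which has the sign of $an-(1-a)u$. So the function increases up to $u=\frac{an}{1-a}$ (read as $\infty$ for $a=1$) and decreases afterwards. Since $1\le u\le p$, its value at $u$ is at most its value at $\hat p$. □

As an example, let $S$ cover 30 positives, and let $G$ add two negatives and any number of positives. Then exactly $30\cdot2$ terms of (1) are positive, while $i_S\,i_G\ge30\cdot32$. So $S$ improves on the share of positives in $G$ by at most $1/16$.

### 4.2 Estimates for Binary Targets

We can now derive the main theorem of [5].

**Theorem 1** ([5, Theorem 2]). *Let the target be binary, let $P''\subsetneq P'\subseteq P$, and let $n_\Delta=n_{P''}-n_{P'}$. Then every $S\supseteq P$ satisfies*

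$$r^a(S)\le\begin{cases}\dfrac{p_P\,n_\Delta}{p_P+n_\Delta},&\text{if } a=1,\\[2ex] \dfrac{n_\Delta}{1+n_\Delta},&\text{if } a=0,\\[2ex] \dfrac{\hat p^{\,a}\,n_\Delta}{\hat p+n_\Delta}\ \text{ with }\hat p=\min\big(\frac{a\,n_\Delta}{1-a},\,p_P\big),&\text{if } 0<a<1,\end{cases}$$

*where the bound is read as $0$ if $n_\Delta=0$.*

*Proof.* A gain pair consists of one of the $p_P$ positives in $sg(P)$ and one of the $n_\Delta$ negatives in $\Delta$. Apply Lemma 1 with $p=p_P$, $n=n_\Delta$ and $w=1$. □

### 4.3 Estimates for Numeric Targets

The numeric estimate requires no further calculation.

**Theorem 2** ([5, Theorem 3]). *Let $P''\subsetneq P'\subseteq P$. Let $\max_P$ be the largest target value in $sg(P)$, let $\min_\Delta$ be the smallest one in $\Delta$, and let $i_\Delta=|\Delta|$. Then every $S\supseteq P$ satisfies*

$$r^a(S)\le\max\big(0,\ B_a(i_P,i_\Delta)\cdot({\max}_P-{\min}_\Delta)\big),$$

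*where the bound is read as $0$ if $sg(P)$ or $\Delta$ is empty.*

*Proof.* If either set is empty, there are no gain pairs, and Lemma 1 applies with $w=0$. Otherwise apply it with $p=i_P$, $n=i_\Delta$ and $w=\max(0,\max_P-\min_\Delta)$. □

Expanding $B_a$ gives the three cases listed in [5]. The lemma also allows us to count only the instances of $sg(P)$ with target value above $\min_\Delta$ and only those of $\Delta$ with target value below $\max_P$. This can lower the bound considerably. For instance, let $a=1$, let $sg(P)$ contain 20 ones and 8 zeros, and let $\Delta$ contain 30 ones and 2 zeros. Theorem 2 gives $B_1(28,32)\approx14.9$. The restricted counts give $B_1(20,2)\approx1.8$, which is the bound of Theorem 1.

## 5 Evaluation

In this section, we compare the two proofs and check that the count loses nothing in the worst case. The proof in Section 4 does not depend on this discussion.

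**Table 1.** Steps required by the two proofs.

| Step | Proof in [5] | This proof |
|---|---|---|
| Choice of the generalization | separate lemma, by set algebra | same choice, two sentences |
| Binary target | nine-line chain of fraction transformations | identity (1) and estimate (2) |
| Numeric target | a second, eight-line chain | the same (1) and (2) |
| Maximization | three cases, quotient rule | one logarithmic derivative |

The saving has two sources. First, the cancellation in (1) replaces the work of putting two means over a common denominator and simplifying. Second, the binary proof in [5] removes the additional positives of $G$ and the negatives of $S$ in two separate monotonicity steps. Here neither kind of instance occurs in a positive term, so both are dropped by the same count. This count does not depend on the type of the target, which makes the second derivation unnecessary.

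The last term of (2) can be attained. Given integers $1\le u\le p$ and $n\ge1$, take two selectors $b,c$ and a binary dataset with

- $u$ positives that satisfy both $b$ and $c$,
- $n$ negatives that satisfy only $c$,
- $p-u$ positives and $pn$ negatives that satisfy only $b$.

Let $P''=\emptyset$, $P'=P=\{b\}$ and $S=\{b,c\}$. Then $p_P=p$, $n_\Delta=n$ and $\mu_S=1$. The generalizations of $S$ satisfy

$$\mu_\emptyset\le\mu_{\{b\}}=\frac1{1+n}\le\frac u{u+n}=\mu_{\{c\}},$$

so $r^a(S)=u^an/(u+n)$. Hence, for $p_P,n_\Delta\ge1$, no bound that depends only on $a$, $p_P$ and $n_\Delta$ can improve on Theorem 1 when $\hat p$ is an integer. This is always the case for $a\in\{0,\frac12,1\}$.

## 6 Conclusions

In this paper we proved the difference-based optimistic estimates of Lemmerich, Becker and Puppe for conjunctive patterns and all $a\in[0,1]$ by counting pairs of instances. One identity and one estimate cover binary and numeric targets together. For numeric targets, the argument also shows that instances which occur in no gain pair can be left out of the counts. Whether the additional pruning repays the cost of maintaining these counts is a question for future experiments.
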